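# A Short Proof of the Inapproximability of Deepest-Descent Circuit Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deepest-descent step (dd-step) of a linear program (LP) is a feasible move along a circuit with the largest gain in objective value. Borgwardt, Brand, Feldmann and Koutecký showed that, unless $\mathsf P=\mathsf{NP}$, dd-steps have no polynomial-time $O(n^{1-\varepsilon})$-approximation, even for totally unimodular 0/1-LPs in $n$ variables with a unique optimum. Their proof uses the inapproximability of longest directed cycles and an exponentially fine perturbation of the costs.

We prove the same theorem with neither ingredient, by one direct reduction from Hamiltonian path. The costs take two small integer values, and the unique optimum can be read off their signs.

## 1. Introduction

A linear program asks to minimize $\mathbf c^T\mathbf x$ over a polyhedron
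$$P=\{\mathbf x\in\mathbb R^n \mid A\mathbf x=\mathbf b,\ B\mathbf x\le \mathbf d\},$$
which we take to be rational and pointed. Circuit augmentation methods solve it by moving from one feasible point to the next along the following directions.

**Definition 1.** A *circuit* is a nonzero vector $\mathbf g\in\ker(A)$ with coprime integer entries such that no nonzero $\mathbf h\in\ker(A)$ satisfies $\operatorname{supp}(B\mathbf h)\subsetneq\operatorname{supp}(B\mathbf g)$.

The greedy way to choose among these directions is to gain as much as possible in a single move.

**Definition 2.** A *circuit step* from $\mathbf x^0\in P$ is a vector $\mathbf y=\alpha\mathbf g$, where $\mathbf g$ is a circuit, $\alpha>0$, and $\mathbf x^0+\mathbf y\in P$. Its *improvement* is $-\mathbf c^T\mathbf y$. A *dd-step* is a circuit step of maximum improvement. A *$\rho$-approximate dd-step* is a circuit step whose improvement is at least $1/\rho$ times this maximum.

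Polynomially many dd-steps suffice to reach an optimum [8], which motivates the following problem.

> **Deepest-Descent Step Problem (dd-SP)**
>
> *Input:* A system describing $P\subseteq\mathbb R^n$, costs $\mathbf c$, and a point $\mathbf x^0\in P$.
>
> *Find:* A dd-step from $\mathbf x^0$.

Borgwardt, Brand, Feldmann and Koutecký [5] gave a polynomial-time $n$-approximation for dd-SP and showed that the exponent of $n$ cannot be lowered. How much machinery does this lower bound need?

### 1.1. Our Contribution

We give an elementary proof of their main theorem.

**Theorem 1** ([5, Theorem 2]). *Let $\varepsilon>0$. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm approximates dd-SP within $O(n^{1-\varepsilon})$. This holds even if, simultaneously, $P$ is a 0/1-polytope, its constraint matrix is totally unimodular, and the LP has a unique optimum.*

We arrange $k$ copies of an undirected graph in a ring. Traversing an edge earns one unit, and moving on to the next copy costs a toll that only a Hamiltonian path can outweigh. The best trip around the ring therefore gains either $k$ or at most $0$. The LP itself is trivial: its only optimum uses every edge in both directions and pays no toll.

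The proof takes two textbook facts as given: Hamiltonian path is NP-complete, and circulation polytopes with unit capacities are totally unimodular 0/1-polytopes. As no perturbation is involved, we also obtain a strengthening.

**Theorem 2.** *Theorem 1 remains true when $\mathbf x^0=\mathbf 0$ and $\mathbf c\in\{-1,1\}^n$.*

### 1.2. Connections to Previous Work

The closest work is [5], from which we keep the setting: unit-capacity circulations, with the zero flow as starting point. The approximation gap in [5] comes from the theorem of Björklund, Husfeldt and Khanna [2] on longest cycles in digraphs of bounded out-degree. That theorem in turn rests on the hardness of a directed two disjoint paths problem and on a tree-like arrangement of many copies of an instance. Uniqueness is then enforced in [5] by perturbing the cost of the $i$-th arc by $2^{-i}$, and the degree bound converts the gap from nodes to variables.

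We also amplify by copying. However, dd-SP permits costs of both signs, and with these a ring of Hamiltonian path instances is enough. A direct reduction from Hamiltonian cycle is mentioned in [5, Section 4], but only for exact hardness, and uniqueness of the optimum is named there as an obstacle. Starting from an undirected graph removes this obstacle.

The individual ingredients have precedents. De Loera, Kafer and Sanità [9] proved exact dd-SP NP-hard by a reduction from directed Hamiltonian path, and they credit the corresponding fact for circulations to Barahona and Tardos [1]. Plaut, Dickerson and Sandholm [12] offset a Hamiltonian path on $N$ vertices by a weight of $N-2$, which is our toll, to prove a pricing problem in barter exchanges NP-hard. That a mixed-sign objective can turn exact hardness into inapproximability is familiar, for example, from Feigenbaum, Papadimitriou and Shenker [10]. Finally, the all-ones flow on an Eulerian digraph serves as a target vertex in the hardness proofs of [6]. Our contribution is to combine these ideas so that one construction gives both the full gap and uniqueness.

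### 1.3. Related Work

Other work concerns entire circuit walks rather than single steps. We refer to [3, 6, 7] for the hardness of finding short walks, to [11] for a strongly polynomial bound on the circuit diameter, and to [4] for optimization over the set of circuits.

### 1.4. Outline

Section 2 proves both theorems. Section 3 lists two questions that the construction does not answer.

## 2. $O(n^{1-\varepsilon})$-Inapproximability of dd-SP

Our starting point is the following NP-complete problem [14, Theorem 7.55].

> **Undirected Hamiltonian Path Problem (UHPP)**
>
> *Input:* A simple undirected graph $G=(V,E)$ and distinct vertices $s,t$.
>
> *Decide:* Does some $s$–$t$ path visit every vertex?

We may assume that $G$ is connected and has $N\ge3$ vertices, as all other instances are trivial. Paths and cycles never repeat a vertex, and two opposite arcs count as a directed cycle.

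For a digraph $D$ with $n$ arcs and node-arc incidence matrix $A$, consider
$$\min\{\mathbf c^T\mathbf x \mid A\mathbf x=\mathbf 0,\ \mathbf 0\le\mathbf x\le\mathbf 1\}.\tag{LP}$$
Here $B=\binom{I}{-I}$. The matrix $\binom AB$ is totally unimodular, so the feasible region $P$ has integral vertices [13, Chapter 19] and is a 0/1-polytope. The circuit steps from the zero flow are well known, and we include the argument for completeness. Write $\chi_C$ for the incidence vector of an arc set $C$.

**Lemma 1.** *The circuit steps from $\mathbf 0$ in (LP) are exactly the vectors $\alpha\chi_C$, where $C$ is a directed cycle of $D$ and $0<\alpha\le1$.*

*Proof.* Since $B=\binom{I}{-I}$, minimality in Definition 1 refers to the support of $\mathbf g$ itself. For a directed cycle $C$, flow conservation shows that the vectors of $\ker(A)$ supported in $C$ are exactly the multiples of $\chi_C$. Hence $\chi_C$ is a circuit, and its feasible step lengths are $0<\alpha\le 1$.

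Conversely, let $\alpha\mathbf g$ be a circuit step from $\mathbf 0$. Then $\mathbf g\ge\mathbf 0$, so every node entered by an arc of $\operatorname{supp}(\mathbf g)$ is also left by one. Thus $\operatorname{supp}(\mathbf g)$ contains a directed cycle $C$. Minimality gives $\operatorname{supp}(\mathbf g)=C$, and so $\mathbf g=\chi_C$. ∎

We can now give the reduction.

**Theorem 1** (restated). *Let $\varepsilon>0$. Unless $\mathsf P=\mathsf{NP}$, dd-SP has no polynomial-time $O(n^{1-\varepsilon})$-approximation, even for totally unimodular 0/1-LPs with a unique optimum.*

*Proof.* Suppose that a polynomial-time algorithm achieves the ratio $Kn^{1-\varepsilon}$ on such LPs. By increasing $K$ and decreasing $\varepsilon$, we may assume that $K$ and $1/\varepsilon$ are positive integers. Given an instance $(G,s,t)$ of UHPP, set
$$k=(2KN^3)^{1/\varepsilon}.$$

*Construction.* Take $k$ disjoint copies of $G$, indexed modulo $k$, and let $s_i,t_i$ be the copies of $s,t$. Form a digraph $D$ as follows.

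- Replace every edge of every copy by two opposite *inner arcs*, each of cost $-1$.
- For every $i$, add a *toll arc* $(t_i,s_{i+1})$ of cost $N-2>0$.

Consider (LP) for $D$, with $\mathbf x^0=\mathbf 0$. It has $n=k(2|E|+1)\le kN^2$ variables. As $K$ and $\varepsilon$ are fixed, it can be built in polynomial time.

*Uniqueness.* Over the whole cube $[0,1]^n$, the only minimizer of $\mathbf c^T\mathbf x$ is the vector that is $1$ on inner arcs and $0$ on toll arcs. This vector lies in $P$, because inner arcs come in opposite pairs. It is therefore the unique optimum of (LP), and the assumed algorithm applies.

*The gap.* Let $C$ be a directed cycle of $D$. If $C$ has no toll arc, it stays in one copy, and $-\mathbf c^T\chi_C=|C|\le N$.

Otherwise $C$ contains all $k$ toll arcs, because the only arc leaving copy $i$ is the toll arc into copy $i+1$. So $C$ consists of the toll arcs and one $s_i$–$t_i$ path in each copy. Conversely, any choice of such paths gives a directed cycle. If the $i$-th path has $\ell_i$ arcs, then
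$$-\mathbf c^T\chi_C=\sum_{i=1}^k\bigl(\ell_i-(N-2)\bigr).$$
A summand equals $1$ if its path is Hamiltonian in its copy, and is at most $0$ otherwise.

Now run the algorithm. If $G$ has no Hamiltonian $s$–$t$ path, then by Lemma 1 every circuit step, including the one returned, has improvement at most $N$. If $G$ has such a path, using it in every copy gives a circuit step of improvement $k$. The returned step then has improvement at least
$$\frac{k}{Kn^{1-\varepsilon}}\ \ge\ \frac{k}{K(kN^2)^{1-\varepsilon}}\ \ge\ \frac{k^{\varepsilon}}{KN^2}\ =\ 2N.$$
Comparing the returned improvement with $N$ decides UHPP in polynomial time, so $\mathsf P=\mathsf{NP}$. ∎

Spreading each toll over several arcs yields the strengthening.

**Theorem 2** (restated). *Theorem 1 remains true when $\mathbf x^0=\mathbf 0$ and $\mathbf c\in\{-1,1\}^n$.*

*Proof.* Subdivide each toll arc into a directed path of $N-2$ arcs of cost $1$. This preserves the directed cycles and their costs. The incidence vector of the inner arcs is still feasible and is still the only minimizer over the cube. Finally, $n=k(2|E|+N-2)\le kN^2$, so the same calculation applies. ∎

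In particular, the numbers of exponential size discussed in [5, Remark 1] are not needed for hardness under a unique optimum.

## 3. Open Problems

We close with two questions. First, our gap falls short of $n$ by a factor polynomial in $N$. Is there a constant $\gamma>0$ such that a $\gamma n$-approximation of dd-SP is already NP-hard for totally unimodular 0/1-LPs? This would match the algorithm of [5] up to a constant factor.

Second, the ring depends on costs of both signs, so it bypasses the theorem of [2] without reproving it. Does the inapproximability of unweighted longest directed cycles have a comparably short proof?

## References

[1] F. Barahona, É. Tardos, Note on Weintraub's minimum-cost circulation algorithm, SIAM Journal on Computing 18 (1989) 579–583.

[2] A. Björklund, T. Husfeldt, S. Khanna, Approximating longest directed paths and cycles, in: ICALP 2004, LNCS 3142, Springer, 2004, pp. 222–233.

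[3] A. E. Black, C. Nöbel, R. Steiner, Short circuit walks in fixed dimension, arXiv:2510.01916 (2025).

[4] S. Borgwardt, C. Viss, A polyhedral model for enumeration and optimization over the set of circuits, arXiv:1811.00444 (2018).

[5] S. Borgwardt, C. Brand, A. E. Feldmann, M. Koutecký, A note on the approximability of deepest-descent circuit steps, Operations Research Letters 49 (2021) 310–315. arXiv:2010.10809.

[6] S. Borgwardt, W. Grewe, S. Kafer, J. Lee, L. Sanità, On the hardness of short and sign-compatible circuit walks, arXiv:2402.01066 (2024).

[7] J. Cardinal, R. Steiner, Inapproximability of shortest paths on perfect matching polytopes, arXiv:2210.14608 (2022).

[8] J. A. De Loera, R. Hemmecke, J. Lee, On augmentation algorithms for linear and integer-linear programming: from Edmonds–Karp to Bland and beyond, SIAM Journal on Optimization 25 (2015) 2494–2511.

[9] J. A. De Loera, S. Kafer, L. Sanità, Pivot rules for circuit-augmentation algorithms in linear optimization, arXiv:1909.12863 (2019).

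[10] J. Feigenbaum, C. H. Papadimitriou, S. Shenker, Sharing the cost of multicast transmissions, Journal of Computer and System Sciences 63 (2001) 21–41.

[11] B. Natura, Circuit diameter of polyhedra is strongly polynomial, arXiv:2602.06958 (2026).

[12] B. Plaut, J. P. Dickerson, T. Sandholm, Hardness of the pricing problem for chains in barter exchanges, arXiv:1606.00117 (2016).

[13] A. Schrijver, Theory of Linear and Integer Programming, Wiley, 1986.

[14] M. Sipser, Introduction to the Theory of Computation, 3rd ed., Cengage Learning, 2013.
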